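\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\ii}{\mathrm{i}}

\title{Eigenvector Conditioning of Preconditioned Finite Element Convection-Diffusion Matrices and the Geometry of the Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest condition number $\kappa$ of an eigenvector matrix for preconditioned linear Finite Element approximations of planar convection-diffusion equations, with smooth coefficients and quasi-uniform meshes of size $h$. First the preconditioner is the diffusion matrix, for which the known bound is $\kappa=O(h^{-1})$ if the flow is incompressible. When all the streamlines of such a flow leave the domain, in particular for a nonzero constant field, we prove that the exact order is $h^{-1/2}$. If the only trapped streamlines are nondegenerate interior saddle points, the order becomes $(h^{-1}\log h^{-1})^{1/2}$, under a transversality condition at the boundary. With a closed streamline, the order $h^{-1}$ is attained on small perturbations of uniformly refined meshes. A compressible flow with an interior source gives $\kappa\ge e^{c/h}$, however weak the convection. We then consider the diagonally scaled Laplacian preconditioner, which is the previous one if the diffusion is constant. On structured meshes, an incompressible flow with a closed streamline and a variable diffusion satisfying an explicit nondegeneracy condition make $\kappa$ grow faster than every power of $h^{-1}$.
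\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{EIGENVECTOR CONDITIONING}{PRECONDITIONED FE CONVECTION-DIFFUSION MATRICES}

\section{Introduction}\label{sec:intro}
This paper deals with the eigenvectors of preconditioned matrices coming from linear Finite Element (FE) approximations of
\begin{equation}\label{eq:pde}
\left\{\begin{array}{l}
\dv(-a\nabla u+\beta u)=f\quad\mbox{in }\Omega,\\
u=0\quad\mbox{on }\partial\Omega,
\end{array}\right.
\end{equation}
where $\Omega\subset\mathbb R^2$ is a polygon. Russo, Serra Capizzano, and Tablino Possio \cite{RST} precondition the FE matrix $A_n(a,\beta)$ by a diagonally scaled Laplacian $P_n(a)$. On structured meshes they show that the eigenvalues are properly clustered at $1$. For a non-normal matrix $M$, such information is turned into a bound on the GMRES residuals through
\begin{equation}\label{eq:gmres}
\frac{\|r_k\|_2}{\|r_0\|_2}\le\kappa(M)\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j(M))|
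\end{equation}
(see \cite{SS}). Here
\[
\kappa(M)=\inf\{K_2(V):\ V^{-1}MV\mbox{ is diagonal}\},\qquad K_2(V)=\|V\|_2\|V^{-1}\|_2,
\]
and $\kappa(M)=\infty$ if $M$ is not diagonalizable.

For constant $a$ and $\beta$, Theorem 3.8 of \cite{RST} exhibits an eigenvector matrix of $P_n^{-1}(a)A_n(a,\beta)$ with $K_2(V)\sim h^{-1}$. The abstract of that paper speaks of mild conditioning for regular coefficients in general. However, the theorem concerns one particular normalization of the eigenvectors and provides no lower bound on $\kappa$. We ask: \emph{what is the true order of $\kappa$, and which features of \eqref{eq:pde} determine it?}

The answer depends on the streamlines of $\beta$. Let the coefficients be smooth, the meshes quasi-uniform, and the integrals exact. Let $M_n$ be the FE matrix preconditioned by its diffusion part, so that $M_n=P_n^{-1}(a)A_n(a,\beta)$ when $a$ is constant. In the first three items $\beta$ is incompressible.
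\begin{enumerate}
\item If all streamlines leave $\overline\Omega$, then $\kappa(M_n)\sim h^{-1/2}$, and an explicit scaling of the eigenvectors attains this order (Theorem \ref{th:open}). This includes the setting of \cite[Theorem 3.8]{RST} with $\beta\ne0$.
\item If there are nondegenerate interior saddles and all other streamlines leave $\overline\Omega$, then $\kappa(M_n)\sim(h^{-1}\log h^{-1})^{1/2}$, provided the level set of the stream function through some saddle is transversal to $\partial\Omega$ (Theorem \ref{th:open}).
\item If $\Omega$ contains a closed streamline, then $\kappa(M_n)\sim h^{-1}$ on suitable meshes. They are obtained from uniformly refined ones by moving nodes by an arbitrarily small fixed fraction of $h$ (Theorem \ref{th:vortex}).
\item If $\beta$ has a nondegenerate source in $\Omega$, then $\kappa(M_n)\ge e^{c/h}$ (Theorem \ref{th:source}).
\end{enumerate}
For variable $a$ we also prove that $\kappa(P_n^{-1}(a)A_n(a,\beta))$ grows faster than every power of $h^{-1}$ on the meshes of \cite{RST}, if $\beta$ is incompressible and a certain integral of $\sqrt a\,\Delta\sqrt a$ varies across its closed streamlines (Theorem \ref{th:scaled}). This result and item 4 show that mild conditioning does not extend to all regular coercive problems. They do not affect the theorems proved in \cite{RST}.

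An upper bound on the eigenvector conditioning was given earlier for finite differences by Bertaccini, Golub, and Serra-Capizzano \cite{BGS}. The bound $h^{-1}$ reflects the fact that a matrix preconditioned by its Hermitian part is normal in the inner product of that part. This goes back to \cite{CG,W} and underlies recent work such as \cite{GLMS,FKLR}. Without preconditioning, eigenvectors are known to be very ill-conditioned when convection dominates \cite{RT,LS}. The effect studied here is different, since $\kappa(M_n)$ does not change when $\beta$ is multiplied by a nonzero constant. We are not aware of earlier lower bounds on $\kappa$ for the present sequences, or of upper bounds better than $h^{-1}$. Borrowed techniques are credited where they are used.

The paper is organized as follows. Section \ref{sec:fe} introduces the matrices and two elementary lemmas. Section \ref{sec:main} analyzes $M_n$ on quasi-uniform meshes, and Section \ref{sec:scaled} treats $P_n(a)$ with variable diffusion. Section \ref{sec:final} discusses consequences and open questions.

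\section{Finite Element setting and preconditioned matrix sequences}\label{sec:fe}
Let $\Omega$ be a bounded Lipschitz polygon, and let $a>0$ and $\beta$ be real and of class $C^\infty$ on $\mathbb R^2$. The conforming triangulations $\mathcal T_h$ are quasi-uniform: every triangle has diameter at most $h$ and contains a disc whose radius is a fixed multiple of $h$. Positive constants $c,C$ may depend on this multiple and on $\Omega,a,\beta$, but not on $h$. The notation $X\sim Y$ means $cY\le X\le CY$. All statements are meant for $h$ small enough.

Let $V_h$ be the space of complex continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\varphi_1,\dots,\varphi_n$, and let $I_h$ denote nodal interpolation. Then $A_n(a,\beta)=\Theta_n(a)+\Psi_n(\beta)$, where
\[
(\Theta_n(a))_{ij}=\int_\Omega a\nabla\varphi_j\cdot\nabla\varphi_i,\qquad
(\Psi_n(\beta))_{ij}=-\int_\Omega(\beta\cdot\nabla\varphi_i)\varphi_j .
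\]
The preconditioner of \cite{RST} is
\[
P_n(a)=D_n^{1/2}\Theta_n(1)D_n^{1/2},\qquad D_n=\mathrm{diag}(\Theta_n(a))\,\mathrm{diag}(\Theta_n(1))^{-1},
\]
and it equals $\Theta_n(a)$ for constant $a$. We set
\[
M_n=\Theta_n^{-1}(a)A_n(a,\beta)=I+W,\qquad W=\Theta_n^{-1}(a)\Psi_n(\beta).
\]

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The energy inner product is $\langle u,v\rangle=(a\nabla u,\nabla v)$, its norm is $|\cdot|_1$, and $\|\cdot\|_{-1}$ is the dual norm on $H^{-1}(\Omega)$. A function in $V_h$ is identified with its nodal vector, whose Euclidean norm is $\|\cdot\|_2$. We use the standard interpolation estimates and the relations \cite{EG}
\begin{equation}\label{eq:std}
n\sim h^{-2},\qquad \|u\|\sim h\|u\|_2,\qquad c\|u\|\le|u|_1\le Ch^{-1}\|u\|\qquad(u\in V_h).
\end{equation}
The operator $W$ is characterized by
\begin{equation}\label{eq:W}
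\langle Wu,z\rangle=-(u,\beta\cdot\nabla z),\qquad u,z\in V_h .
\end{equation}
All our lower bounds rest on the following standard facts.

\begin{lemma}\label{lem:kappa}
Let $M\in\mathbb C^{n\times n}$ be diagonalizable.

{\rm(i)} If $|f|\le1$ on the spectrum of $M$, then $\|f(M)u\|\le C\kappa(M)\|u\|$ for $u\in V_h$.

{\rm(ii)} Let $\eta>0$. Suppose that for every $\lambda$ in a segment of length $\ell$ in $\mathbb C$ there is $u\ne0$ with $\|(M-\lambda I)u\|_2\le\eta\|u\|_2$. Then $\kappa(M)\ge\ell/(2n\eta)$.
\end{lemma}
\begin{proof}
From $f(M)=Vf(\Lambda)V^{-1}$ we get $\|f(M)\|_2\le\kappa(M)\max_j|f(\lambda_j)|$, and (i) follows from \eqref{eq:std}. The same inequality for the resolvent shows that every point of the segment is within $\kappa(M)\eta$ of an eigenvalue. Hence $n$ discs of that radius cover the segment.
\end{proof}

The conclusion of (ii) also holds, trivially, if $M$ is not diagonalizable.

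We call $\beta$ \emph{incompressible} if $\beta=(\partial_y\psi,-\partial_x\psi)$ for a smooth stream function $\psi$ on $\mathbb R^2$. We may assume that $\psi$ has compact support. In this case $W$ is skew-adjoint for $\langle\cdot,\cdot\rangle$, so $V_h$ has a basis with
\begin{equation}\label{eq:basis}
We_j=\ii\mu_je_j,\qquad\mu_j\in\mathbb R,\qquad\langle e_j,e_k\rangle=\delta_{jk}.
\end{equation}
Taking the $e_j$ as columns and using \eqref{eq:std} gives
\begin{equation}\label{eq:old}
\kappa(M_n)\le Ch^{-1}.
\end{equation}
This is the argument of \cite[Theorem 3.8]{RST}.

\begin{lemma}\label{lem:W}
Let $\beta$ be incompressible and $u\in V_h$.

{\rm(i)} If $v\in C^1(\overline\Omega)$ and $\beta\cdot\nabla v=0$, then $|Wu|_1\le C\|u-v\|$. In particular, $|Wu|_1\le C\|u\|$.

{\rm(ii)} $\|\beta\cdot\nabla u\|_{-1}\le C(|Wu|_1+h|u|_1)$.
\end{lemma}
\begin{proof}
Integration by parts gives $(v,\beta\cdot\nabla z)=0$ for $z\in H^1_0(\Omega)$, so (i) follows from \eqref{eq:W}. For (ii), let $z_h\in V_h$ be the Scott--Zhang interpolant of $z\in H_0^1(\Omega)$. It satisfies $|z_h|_1+h^{-1}\|z-z_h\|\le C|z|_1$ \cite{EG}, and
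$(\beta\cdot\nabla u,z)=\langle Wu,z_h\rangle+(\beta\cdot\nabla u,z-z_h)$.
\end{proof}

\section{Eigenvector conditioning in the case of quasi-uniform meshes}\label{sec:main}
We distinguish three types of convective field. The flow of $\beta$ is denoted by $X_t$.

\subsection{Open flows}
We begin with fields that carry the fluid through the domain.

\begin{definition}\label{def:open}
An incompressible field is \emph{open} if its zeros in $\overline\Omega$, if any, are nondegenerate saddle points of $\psi$ lying in $\Omega$, and every other point $x\in\overline\Omega$ satisfies $X_t(x)\notin\overline\Omega$ for some $t\in\mathbb R$. For such a field and $0<\varepsilon\le1/3$ we put
\[
T(\varepsilon)=\left\{\begin{array}{ll}1&\mbox{if $\beta$ has no zero in $\overline\Omega$},\\ \log(1/\varepsilon)&\mbox{otherwise}.\end{array}\right.
\]
A level $\psi_0$ is \emph{transversal} if the restriction of $\psi-\psi_0$ to each closed side of $\Omega$ has only simple zeros.
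\end{definition}

The first step is a Poincar\'e inequality for the norm
\[
N_\varepsilon(u)^2=\varepsilon|u|_1^2+\varepsilon^{-1}\|\beta\cdot\nabla u\|_{-1}^2 .
\]
Norms of this kind occur in the error analysis of convection-dominated problems \cite{V}, and multipliers increasing along streamlines are classical \cite{DEF}. Here $\varepsilon$ is an auxiliary parameter, which will be of order $h$.

\begin{lemma}\label{lem:poincare}
If $\beta$ is open, then $\|u\|^2\le CT(\varepsilon)N_\varepsilon(u)^2$ for all $u\in H^1_0(\Omega)$ and $0<\varepsilon\le1/3$, with $C$ independent of $\varepsilon$.
\end{lemma}
\begin{proof}
Write $N=N_\varepsilon(u)$ and $T=T(\varepsilon)\ge1$. For a real smooth function $\tau$,
\begin{equation}\label{eq:mult}
\begin{aligned}
\int_\Omega(\beta\cdot\nabla\tau)|u|^2&=-2\,\mathrm{Re}\,(\beta\cdot\nabla u,\tau u)\\
&\le C\|\beta\cdot\nabla u\|_{-1}\big(\|\tau\|_\infty|u|_1+\|\nabla\tau\|_\infty\|u\|\big).
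\end{aligned}
\end{equation}
For fixed $\tau$ the right-hand side is at most $C_\tau N^2$.

Let $x\in\overline\Omega$ with $\beta(x)\neq0$, and choose $t$ with $X_t(x)\notin\overline\Omega$. Take a smooth $g\ge0$, equal to $1$ near $x$, such that $X_t(\mathrm{supp}\,g)$ does not meet $\overline\Omega$. The function $\tau=\int_0^tg\circ X_{-s}\,ds$ satisfies $\beta\cdot\nabla\tau=g-g\circ X_{-t}$, which equals $g$ on $\overline\Omega$. By \eqref{eq:mult} and compactness,
\begin{equation}\label{eq:away}
\int_{\Omega\setminus U}|u|^2\le C_UN^2
\end{equation}
for every open set $U$ containing the zeros of $\beta$ in $\overline\Omega$. If there are no zeros, the proof is complete.

Otherwise there are finitely many. Near each one, the Morse lemma gives coordinates $(p,q)$ with $\psi=\mathrm{const}+pq$, valid on a set $\{\rho\le2r\}\subset\Omega$, where $\rho^2=p^2+q^2$. Then $\beta\cdot\nabla=J(p\partial_p-q\partial_q)$, where the Jacobian $J$ satisfies $J\ge c$ after exchanging $p$ and $q$ if necessary. Let $0\le\chi\le1$ be smooth, supported in $\{\rho<2r\}$, and equal to $1$ for $\rho\le r$. Put
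\[
\tau=\frac\chi2\log\frac{p^2+\varepsilon}{q^2+\varepsilon}.
\]
Then $\|\tau\|_\infty\le CT$, $\|\nabla\tau\|_\infty\le C\varepsilon^{-1/2}$, and
\[
\beta\cdot\nabla\tau\ge J\chi\Big(\frac{p^2}{p^2+\varepsilon}+\frac{q^2}{q^2+\varepsilon}\Big)-CT\,\mathbf 1_{\{r\le\rho\le2r\}}.
\]
With $s=r\sqrt\varepsilon$, the bracket is at least $\rho^2/(\rho^2+\varepsilon)\ge c$ for $\rho\ge s/2$. Thus \eqref{eq:mult} and \eqref{eq:away} yield
\[
\int_{s/2\le\rho\le r}|u|^2\le CTN^2+CN\|u\|.
\]
The Poincar\'e inequality on a disc gives, after scaling,
\[
\int_{\rho\le s/2}|u|^2\le C\int_{s/2\le\rho\le s}|u|^2+C\varepsilon|u|_1^2 .
\]
Summing over the saddles and adding \eqref{eq:away}, we get $\|u\|^2\le CTN^2+CN\|u\|$. The claim follows from Young's inequality.
\end{proof}

Together with Lemma \ref{lem:W}(ii), this gives
\begin{equation}\label{eq:discrete}
\|u\|^2\le CT(h)\big(\varepsilon|u|_1^2+\varepsilon^{-1}|Wu|_1^2\big),\qquad u\in V_h,\quad h\le\varepsilon\le1/3 .
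\end{equation}
We use this inequality for both the upper and the lower bound.

\begin{theorem}\label{th:open}
Let $\beta$ be open, and let $V_n$ be the eigenvector matrix of $M_n$ with columns $(h^2+\mu_j^2)^{-1/2}e_j$, where $e_j,\mu_j$ are as in \eqref{eq:basis}. Then $K_2(V_n)\le C(T(h)/h)^{1/2}$. Moreover:

{\rm(i)} if $\beta$ has no zero in $\overline\Omega$, then $\kappa(M_n)\sim h^{-1/2}$;

{\rm(ii)} if $\beta$ has a saddle in $\Omega$ whose level is transversal, then $\kappa(M_n)\sim(h^{-1}\log h^{-1})^{1/2}$.
\end{theorem}
\begin{proof}
Write $T=T(h)$.

\emph{Upper bound.} If $u=V_n\xi$, then $\|\xi\|_2^2=h^2|u|_1^2+|Wu|_1^2$. By \eqref{eq:std}, Lemma \ref{lem:W}(i), and \eqref{eq:discrete} with $\varepsilon=h$,
\[
c\|\xi\|_2^2\le\|u\|^2\le CTh^{-1}\|\xi\|_2^2 .
\]
Since $\|u\|\sim h\|V_n\xi\|_2$, this bounds $K_2(V_n)$.

\emph{Lower bound.} We show that a spectral projector spreads a boundary layer of width $O(h)$ over a whole stream tube. In case (i), Sard's theorem on the sides provides a transversal level in $\psi(\Omega)$. In case (ii) we take the level of the saddle. Subtracting a constant from $\psi$, we assume that this level is $0$.

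Let $\delta=h^{1/4}$ and $v=\chi(\psi/\delta)$, where $\chi\in C_c^\infty(-2,2)$, $0\le\chi\le1$, and $\chi=1$ on $[-1,1]$. Then
\begin{equation}\label{eq:v}
\beta\cdot\nabla v=0,\qquad|\nabla v|\le C/\delta,\qquad\|v\|^2\ge c\delta T .
\end{equation}
In case (ii) the last bound holds because $\{|pq|\le\delta,\ \rho\le r\}$ has area at least $c\delta\log(1/\delta)$.

Let $d$ be the distance from $\partial\Omega$, and $S_t=\{x\in\overline\Omega: d(x)\le t,\ |\psi(x)|\le3\delta\}$. For $t\le\delta$, each point of $S_t$ is within $t$ of a boundary point where $|\psi|\le C\delta$. By transversality, those boundary points lie in a bounded number of segments of length $O(\delta)$. Hence $|S_t|\le C\delta t$.

Let $L\ge1$ be a constant to be chosen, and put $\varepsilon=Lh$ and $\ell=L^2h$. We take $h$ small in terms of $L$, so that in particular $2\ell\le\delta^3$. Until $L$ is fixed, constants do not depend on it. Define $v_h,u,w\in V_h$ by their values at the interior nodes:
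\[
v_h(x_i)=v(x_i),\qquad u(x_i)=v(x_i)\min\{1,d(x_i)/\ell\},\qquad w=v_h-u .
\]
The functions $I_hv-v_h$ and $w$ are bounded by $1$ and supported in $S_h$ and $S_{2\ell}$, respectively. Also $|v-I_hv|\le Ch/\delta$ and $|\nabla u|\le C\delta^{-1}+C\ell^{-1}\mathbf 1_{S_{2\ell}}$. Therefore
\begin{equation}\label{eq:sizes}
\|v-v_h\|^2\le C\delta h,\qquad\|w\|^2\le C\delta\ell,\qquad|u|_1^2\le C\delta/\ell .
\end{equation}
By \eqref{eq:v} and Lemma \ref{lem:W}(i), it follows that $\|u\|^2\ge c\delta T$ and $|Wv_h|_1^2\le C\delta h$.

Let $\Pi$ be the spectral projector onto the span of the $e_j$ with $|\mu_j|>\varepsilon$. We have $\varepsilon|z|_1\le|Wz|_1$ on its range and $|Wz|_1\le\varepsilon|z|_1$ on its kernel. So \eqref{eq:discrete} gives
\[
\|\Pi v_h\|^2\le\frac{CT}{\varepsilon}|Wv_h|_1^2\le\frac{C\delta T}L,\qquad
\|(I-\Pi)u\|^2\le CT\varepsilon|u|_1^2\le\frac{C\delta T}L .
\]
Since $u+\Pi w=\Pi v_h+(I-\Pi)u$, we can fix $L$ so large that $\|\Pi w\|\ge\|u\|/2$. By \eqref{eq:sizes}, $\|\Pi w\|\ge c(T/h)^{1/2}\|w\|$ with $w\ne0$. Lemma \ref{lem:kappa}(i) concludes the proof.
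\end{proof}

Case (i) contains every constant field $\beta\ne0$. Case (ii) contains $\beta=(x-x_0,\,y_0-y)$ on any convex polygon with $(x_0,y_0)\in\Omega$.

\subsection{Recirculating flows}
A \emph{closed streamline} is a nonconstant periodic orbit $\Gamma\subset\Omega$ of $\beta$. If $\beta$ is incompressible, then $\nabla\psi\ne0$ on $\Gamma$. Hence $\Gamma$ has an annular neighborhood filled by closed streamlines, on which $\psi$ is a transversal coordinate.

By \emph{uniform refinements} we mean the meshes obtained from a fixed triangulation by dividing each triangle into $m^2$ congruent triangles with lines parallel to its sides. The equilateral and the Friedrichs--Keller meshes of \cite{RST} are of this form. The next proof uses the three-color function known as a spurious pressure mode of the $P_1$--$P_1$ Stokes element \cite[Chapter 4]{EG}.

\begin{theorem}\label{th:vortex}
Let $\beta$ be incompressible with a closed streamline, and let $\{\mathcal T_h\}$ be a sequence of uniform refinements. For every sufficiently small $\theta>0$, the interior nodes of $\mathcal T_h$ can be moved by at most $\theta h$ so that, on the resulting quasi-uniform meshes,
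\[
c\,\theta^2h^{-1}\le\kappa(M_n)\le Ch^{-1}\qquad\mbox{for }h\le h_0(\theta).
\]
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:old}. For the lower bound, take a real function of $\psi$ on the annulus around $\Gamma$, extended by zero, to obtain $\phi\in C_c^\infty(\Omega)$ with $\beta\cdot\nabla\phi=0$ and $\nabla\phi\ne0$ on $\Gamma$. Differentiating $\beta\cdot\nabla\phi=0$, we find
\[
g:=(D\beta)^T\nabla\phi=-(\beta\cdot\nabla)\nabla\phi .
\]
If $g$ vanished on $\Gamma$, then $\Gamma$ would have the constant normal vector $\nabla\phi$, which is impossible. So there are a disc $B$, whose closure is interior to a triangle of the initial mesh, and a unit vector $d$, such that $g\cdot d>0$ on $B$.

Inside that triangle the mesh is an affine image of the equilateral tiling. Its nodes can be colored $0,1,2$ so that each triangle has one vertex of each color. We move every node of color $0$ in $B$ by the vector $p=\theta hd$. For small $\theta$ the new meshes are quasi-uniform, uniformly in $\theta$, and from now on we work on them.

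Let $\sigma$ be piecewise linear with values $1,-1,0$ at the nodes of colors $0,1,2$. If $K$ has barycenter $x_K$ and vertex $x_K^j$ of color $j$, then
\begin{equation}\label{eq:moments}
\int_K\sigma=0,\qquad\int_K\sigma(x)(x-x_K)\,dx=\frac{|K|}{12}(x_K^0-x_K^1).
\end{equation}
The six triangles around a moved node form a hexagon $H$, and we claim that
\begin{equation}\label{eq:hexagon}
\sum_{K\subset H}|K|(x_K^0-x_K^1)=\frac32|H|\,p .
\end{equation}
By affine invariance we may take $H$ regular, with center $0$ and side $1$. Let $t_1,t_2,t_3$ be its vertices of color $1$. The two triangles sharing the edge from $p$ to $t_j$ have total area $\frac{\sqrt3}2(1-p\cdot t_j)$. Since $\sum t_j=0$ and $\sum(p\cdot t_j)t_j=\frac32p$, the left-hand side of \eqref{eq:hexagon} is
\[
\frac{\sqrt3}2\sum_{j=1}^3(1-p\cdot t_j)(p-t_j)=\frac{9\sqrt3}4\,p .
\]
As $|H|=3\sqrt3/2$, the claim holds.

Fix $\zeta\in C_c^\infty(B)$ with $\zeta\ge0$ and $\zeta\not\equiv0$. Set $w=I_h(\zeta\sigma)$ and $\phi_h=I_h\phi$. On each triangle meeting $\mathrm{supp}\,\zeta$ we have $w=\zeta(x_K)\sigma+O(h)$, so $|\int_Kw\beta|\le Ch|K|$ by \eqref{eq:moments}. Gradients of functions in $V_h$ are constant on $K$. Hence \eqref{eq:W} and Lemma \ref{lem:W}(i) give
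\begin{equation}\label{eq:almostnull}
\|w\|\le C,\qquad|Ww|_1\le Ch,\qquad|W\phi_h|_1\le C\|\phi-\phi_h\|\le Ch^2 .
\end{equation}
On $K$ the function $\beta\cdot\nabla\phi_h$ is $O(h)$, and it equals a constant plus $g(x_K)\cdot(x-x_K)+O(h^2)$. Thus
\[
\int_Kw\,\beta\cdot\nabla\phi_h=\frac{|K|}{12}(\zeta g)(x_K)\cdot(x_K^0-x_K^1)+O(h^2|K|).
\]
Each triangle meeting $\mathrm{supp}\,\zeta$ belongs to exactly one hexagon $H$, and $\zeta g$ varies by $O(h)$ on $H$. Summing and using \eqref{eq:hexagon}, we obtain
\begin{equation}\label{eq:coupling}
-\langle Ww,\phi_h\rangle=\frac{\theta h}8\int_B\zeta\,g\cdot d+O(h^2).
\end{equation}

Consider now the real function $F(t)=\langle e^{tW}w,\phi_h\rangle$, $t\in\mathbb R$. The operator $e^{tW}$ preserves $|\cdot|_1$, and $F''(t)=-\langle e^{tW}Ww,W\phi_h\rangle$. So $|F''|\le Ch^3$ by \eqref{eq:almostnull}, while $|F'(0)|\ge c\theta h$ for $h\le h_0(\theta)$ by \eqref{eq:coupling}. By Lemma \ref{lem:kappa}(i) and $\kappa(M_n)\ge1$,
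\[
|F(t)|\le|(e^{tW}w,\dv(a\nabla\phi))|+|w|_1|\phi-\phi_h|_1\le C\kappa(M_n).
\]
Landau's inequality $|F'(0)|^2\le4\sup|F|\sup|F''|$ now gives $c\theta^2h^2\le C\kappa(M_n)h^3$.
\end{proof}

On simply connected domains, Theorems \ref{th:open} and \ref{th:vortex} cover all stream functions in general position.

\begin{corollary}\label{cor:morse}
Let $\Omega$ be simply connected and $\beta$ incompressible. Assume that the critical points of $\psi$ in $\overline\Omega$ are interior and nondegenerate, with distinct transversal levels. Then the largest order of $\kappa(M_n)$ over quasi-uniform mesh families is $h^{-1/2}$ if there is no critical point, $(h^{-1}\log h^{-1})^{1/2}$ if there are saddles but no local extrema, and $h^{-1}$ if there is a local extremum in $\Omega$. In the first two cases all families give the same order.
\end{corollary}
\begin{proof}
A nondegenerate extremum is surrounded by closed streamlines, so Theorem \ref{th:vortex} and \eqref{eq:old} apply. If there is no extremum, we show that $\beta$ is open. Suppose that a nonconstant orbit stays in $\overline\Omega$ for all times. Its closure lies in a level set of $\psi$, and hence contains at most one zero of $\beta$. By the Poincar\'e--Bendixson theorem, this closure contains a periodic orbit or a homoclinic loop. This is a Jordan curve on which $\psi$ is constant, so it encloses an extremum in $\Omega$, a contradiction.
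\end{proof}

\subsection{Flows with a source}
The hypotheses of \cite{RST} allow $\dv\,\beta>0$. The model case is $a=1$, $\beta(x)=x$. For every $\mu>0$ the Gaussian $u=e^{-|x|^2/(2\mu)}$ solves $\dv(\beta u)=-\mu\Delta u$. If $0\in\Omega$ and $\mu$ is small, it also satisfies the boundary condition up to an exponentially small error. This is the mechanism behind exponentially small eigenvalues in small-noise diffusions \cite{FW}.

The FE consistency error of the Gaussian is too large for our purpose. We therefore construct a discrete counterpart directly, and prove its decay by a weighted energy estimate in the manner of Agmon \cite{A}.

\begin{theorem}\label{th:source}
Suppose that $\beta(x_0)=0$ at some $x_0\in\Omega$, and that both eigenvalues of $D\beta(x_0)$ have positive real part. Then $\kappa(M_n)\ge e^{c/h}$ on every quasi-uniform mesh family.
\end{theorem}
\begin{proof}
Take $x_0=0$. By Lyapunov's theorem there are a positive definite quadratic form $Q$ and $r>0$ such that the ellipse $E=\{Q<r\}$ has closure in $\Omega$ and $\beta\cdot\nabla Q\ge c|x|^2$ on $\overline E$. In particular $\beta\cdot\mathbf n\ge0$ on $\partial E$, where $\mathbf n$ is the outer normal.

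Let $\mu\in[Lh,2Lh]$, with $L\ge1$ to be chosen and $2Lh\le1$. Put
\[
b(u,v)=\int_E(\mu a\nabla u+u\beta)\cdot\nabla v .
\]
The restrictions to $E$ of the real functions in $V_h$ form a finite-dimensional space containing the constants. Since $b(\cdot,1)=0$, the form is singular on this space. So there is a real $u\in V_h$ with
\begin{equation}\label{eq:null}
\int_Eu^2=1,\qquad b(u,v)=0\quad\mbox{for all }v\in V_h .
\end{equation}

For $0<\gamma\le1$ define $\omega=e^{\gamma Q/\mu}$, $\varrho=(|x|^2+\mu)^{1/2}$, and
\[
G=\int_E\omega\Big(\mu|\nabla u|^2+\frac{\varrho^2}\mu u^2\Big).
\]
Constants are independent of $\gamma$ and $L$ until these are fixed, and always independent of $\mu$. Let $K$ be a triangle meeting $E$. Since $h\le\mu\le1$, both $\omega$ and $\varrho$ vary by bounded factors on $K$. Moreover $|\nabla\omega|\le C\omega\varrho/\mu$ and $|D^2\omega|\le C\omega\varrho^2/\mu^2$. For any $x\in K$ we have $\max_K|u|\le|u(x)|+h|\nabla u|$ and $h\varrho/\mu\le C/L$. Since $u$ is linear on $K$, we get the pointwise bound
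\[
|\nabla(\omega u-I_h(\omega u))|\le Ch\max_K|D^2(\omega u)|\le\frac CL\,\omega\Big(|\nabla u|+\frac\varrho\mu|u|\Big).
\]
Because $|\beta|\le C\varrho$, testing \eqref{eq:null} with $I_h(\omega u)$ gives $|b(u,\omega u)|\le CG/L$.

On the other hand, integration by parts yields
\begin{align*}
b(u,\omega u)={}&\int_E\omega\Big(\mu a|\nabla u|^2+\gamma au\nabla u\cdot\nabla Q+\frac\gamma{2\mu}u^2\beta\cdot\nabla Q-\frac12u^2\dv\,\beta\Big)\\
&+\frac12\int_{\partial E}\omega u^2\beta\cdot\mathbf n .
\end{align*}
The second term in the bracket is at most $\frac12\mu a|\nabla u|^2+C\gamma^2|x|^2u^2/\mu$ in modulus. Fixing $\gamma$ small, we obtain $b(u,\omega u)\ge cG-C\int_E\omega u^2$. We then fix $L$ so large that $G\le C_1\int_E\omega u^2$. The region $\varrho^2\ge2C_1\mu$ contributes at most $G/2$ to the right-hand side, and $\omega\le C$ on its complement. Hence $G\le C$, and consequently
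\[
\|u\|_{H^1(R)}\le e^{-c/h},\qquad R=\{r/4<Q<r\}.
\]

Let $\tilde u\in V_h$ agree with $u$ at the nodes where $Q\le r/2$ and vanish at the other nodes. It is supported in $E$ and equals $u$ on $E\setminus R$. The triangles having nodes of both kinds lie in $R$. By the inverse inequality on these triangles, and with a smaller $c$,
\[
\|\tilde u-u\|_{H^1(E)}\le Ch^{-1}\|u\|_{H^1(R)}\le e^{-c/h}.
\]
In particular $\|\tilde u\|\ge1/2$. For real $v\in V_h$, \eqref{eq:W} and \eqref{eq:null} give $\langle(\mu I-W)\tilde u,v\rangle=b(\tilde u-u,v)$. Therefore
\[
\|(M_n-(1+\mu)I)\tilde u\|_2\le Ce^{-c/h}\|\tilde u\|_2 .
\]
Such a vector exists for every $\mu\in[Lh,2Lh]$. Lemma \ref{lem:kappa}(ii) gives $\kappa(M_n)\ge ch^3e^{c/h}$, which proves the claim after decreasing $c$.
\end{proof}

For instance, $a=1$ and $\beta=t(x-x_0)$, with $x_0\in\Omega$ and $t>0$, satisfy all the hypotheses on the coefficients in \cite{RST}. Here $M_n=P_n^{-1}(a)A_n(a,\beta)$, and the exponential bound does not depend on $t$.

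\section{Diagonal scaling in the case of structured uniform meshes}\label{sec:scaled}
For incompressible $\beta$ and variable $a$, the bound \eqref{eq:old} holds with the preconditioner $\Theta_n(a)$. We show that replacing it by $P_n(a)$ can destroy every polynomial bound.

We call the meshes \emph{structured} if each $\mathcal T_h$ is part of a translate of $h\mathcal L$, where $\mathcal L$ is a fixed linear image of the equilateral tiling. Both families analyzed in \cite{RST} are structured. Put
\[
\alpha=\sqrt a,\qquad b=\beta/a,\qquad q=\Delta\alpha/\alpha-b\cdot\nabla\log\alpha,
\]
and $\widehat A_n=D_n^{-1/2}A_n(a,\beta)D_n^{-1/2}$. For incompressible $\beta$, the Liouville transformation, used for preconditioning in \cite{CG73}, reads
\begin{equation}\label{eq:liouville}
\alpha^{-1}\dv\big(-a\nabla(v/\alpha)+\beta v/\alpha\big)=-\Delta v+b\cdot\nabla v+qv .
\end{equation}
We need its discrete version to all orders. Let $m_0h^2=\int_\Omega\varphi_i$.

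\begin{lemma}\label{lem:taylor}
Let the meshes be structured and $\beta$ incompressible. There are differential operators $L_j,L_j'$ of order at most $j+2$, with smooth coefficients independent of $h$, with the following property. For $N\ge1$, $|\mu|\le1$, and smooth $v$ supported in a fixed compact subset of $\Omega$, at every interior node
\begin{equation}\label{eq:expansion}
\begin{aligned}
\frac{(\widehat A_n-(1+\mu)\Theta_n(1))I_hv}{m_0h^2}={}&\mu\Delta v+b\cdot\nabla v+qv\\
&+\sum_{j=1}^{N-1}h^j(L_j+\mu L_j')v+O(h^N\|v\|_{C^{N+2}}).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We first check pointwise consistency at a node $x_i$ whose neighbors are interior. If $u_2$ is a quadratic polynomial, then $I_hu_2-u_2$ is periodic with respect to the lattice, because a translation changes $u_2$ by an affine function. The lattice translates of $\varphi_i$ sum to $1$, so $\int\nabla(I_hu_2-u_2)\cdot\nabla\varphi_i=0$. Let $u_2$ be the Taylor polynomial at $x_i$ of a smooth $u$, and freeze $a$ at $x_i$. We see that replacing $I_hu$ by $u$ in $\int(a\nabla I_hu-\beta I_hu)\cdot\nabla\varphi_i$ causes an error $O(h^3\|u\|_{C^3})$. Thus
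\begin{equation}\label{eq:consistency}
(A_n(a,\beta)I_hu)_i=m_0h^2\,\dv(-a\nabla u+\beta u)(x_i)+O(h^3\|u\|_{C^3}).
\end{equation}

Now rescale the integrals to the reference patch. The entries of $A_n(a,\beta)$ in the row of the node $x$, and the entry $D(x,h)$ of $D_n$, are smooth functions of $(x,h)$ up to $h=0$, with $D(x,0)=a(x)$. Hence
\[
(\widehat A_nI_hv)(x)=\sum_ec_e(x,h)v(x+he),
\]
with smooth $c_e$ and seven fixed vectors $e$. In the Taylor expansion of this expression in $h$, the coefficient of $h^{j+2}$ is a differential operator of order at most $j+2$ applied to $v$. The remainder after the power $h^{N+1}$ is $O(h^{N+2}\|v\|_{C^{N+2}})$. The terms up to $h^2$ are identified by \eqref{eq:consistency}, applied to $u=D(\cdot,h)^{-1/2}v$, together with \eqref{eq:liouville}. The same argument with $a=1$ and $\beta=0$ expands $\Theta_n(1)I_hv$. Subtraction gives \eqref{eq:expansion}.
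\end{proof}

Let $\Gamma$ be a closed streamline. Normalize $\psi=0$ on $\Gamma$, and let $\Gamma_s$ be the neighboring streamline on which $\psi=s$. With $d\ell$ the arc length, define
\[
\Phi(s)=\oint_{\Gamma_s}\sqrt a\,\Delta\sqrt a\ \frac{d\ell}{|\beta|}.
\]
We construct approximate eigenvectors concentrated near $\Gamma$ by the complex WKB method, used for pseudospectra in \cite{D,DSZ}.

\begin{theorem}\label{th:scaled}
Let the meshes be structured, and let $\beta$ be incompressible with a closed streamline at which $\Phi'(0)\neq0$. Then, for every $k$,
\[
\lim_{h\to0}h^k\kappa\big(P_n^{-1}(a)A_n(a,\beta)\big)=\infty .
\]
\end{theorem}
\begin{proof}
\emph{The phase.} Let $t$ be the time along the flow of $b$, so that $dt=a\,d\ell/|\beta|$. The term $b\cdot\nabla\log\alpha$ integrates to zero over a period. Hence
\[
\oint_{\Gamma_s}q\,dt=\Phi(s),\qquad B(s):=\oint_{\Gamma_s}|\nabla\psi|^2dt>0 .
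\]
Define $\nu\in\mathbb C\setminus\{0\}$ and a smooth complex function $S$ near $0$ by
\[
\nu=\frac{\Phi(0)+2\pi\ii}{B(0)},\qquad S(0)=0,\qquad S'(s)^2=\frac{\Phi(s)+2\pi\ii}{\nu B(s)} .
\]
Then $S'(0)=\pm1$, and
\[
2S'(0)\,\mathrm{Im}\,S''(0)=\mathrm{Im}\,\frac{\Phi'(0)}{\Phi(0)+2\pi\ii}\ne0 .
\]
Choose the sign so that $\mathrm{Im}\,S''(0)>0$. Fix $\delta>0$ such that $S'\ne0$ and $\mathrm{Im}\,S(s)\ge cs^2$ for $|s|\le\delta$. We work on the annulus formed by these $\Gamma_s$, and regard $S$ and $S'$ as functions of $\psi$.

\emph{The amplitude.} Fix $N\ge1$; constants may now depend on $N$. For $\tau\in[h^{1/5},2h^{1/5}]$ put $\mu=\nu\tau^2$, and write $h=\eta\tau^5$ with $\eta\in[1/32,1]$. Let $\mathcal R$ be the differential operator on the right of \eqref{eq:expansion}, without the remainder. After conjugation by $e^{\ii S/\tau}$, the term containing $h^j$ involves only powers of $\tau$ with exponent at least $5j-(j+2)\ge2$. Since $b\cdot\nabla\psi=0$, we obtain a finite sum
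\[
e^{-\ii S/\tau}\,\mathcal R\,e^{\ii S/\tau}=R_0+\tau R_1+\tau^2R_2+\cdots
\]
of differential operators whose coefficients are polynomials in $\eta$. The first two are
\[
R_0=b\cdot\nabla+q-\nu S'^2|\nabla\psi|^2,\qquad R_1=\ii\nu\big(2S'\nabla\psi\cdot\nabla+\Delta(S\circ\psi)\big).
\]

The zero-order coefficient of $R_0$ has integral $-2\pi\ii$ over every $\Gamma_s$. So the solution $Z$ of $R_0Z=0$ that equals $1$ on a transversal arc is smooth, single-valued, and nowhere zero. Put $\widetilde R_j=Z^{-1}R_jZ$, so that $\widetilde R_0=b\cdot\nabla$. We solve
\begin{equation}\label{eq:transport}
b\cdot\nabla f_l=-\sum_{j=1}^l\widetilde R_jf_{l-j},\qquad l=0,\dots,N.
\end{equation}
An equation $b\cdot\nabla f=g$ has a smooth solution exactly when $\oint_{\Gamma_s}g\,dt=0$ for all $s$, and any function of $\psi$ may be added to it. For such a function $F(\psi)$,
\begin{equation}\label{eq:ode}
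\oint_{\Gamma_s}\widetilde R_1(F\circ\psi)\,dt=2\ii\nu S'(s)B(s)F'(s)+E(s)F(s),
\end{equation}
where $E$ is smooth and the leading coefficient does not vanish.

Take $f_0=F\circ\psi$, where $F(0)=1$ and $F$ makes \eqref{eq:ode} vanish. Then equation $l=0$ holds and equation $l=1$ is solvable. Once equation $l\ge1$ is solved, we add to $f_l$ a function of $\psi$ that makes equation $l+1$ solvable. By \eqref{eq:ode}, this only requires solving a nonsingular linear ordinary differential equation. With zero initial values, all these steps are linear in the right-hand sides. Thus the $f_l$ are polynomials in $\eta$, and their derivatives are bounded uniformly in $\eta$.

\emph{The residual.} Let $\chi\in C_c^\infty(-\delta,\delta)$ equal $1$ near $0$, and set
\[
v=\chi(\psi)\,e^{\ii S/\tau}Z\sum_{l=0}^N\tau^lf_l
\]
on the annulus and $v=0$ elsewhere. Terms of $\mathcal Rv$ containing derivatives of $\chi$ are $O(e^{-c/\tau})$. So \eqref{eq:transport} gives $|\mathcal Rv|\le C\tau^{N+1}$. The remainder in \eqref{eq:expansion} is $O(\tau^{5N}\tau^{-N-2})$, which is also $O(\tau^{N+1})$. At a node within distance $h$ of $\Gamma$ we have $|v|\ge c$. Since $D_n$ and $D_n^{-1}$ are bounded, the vector $u=D_n^{-1/2}I_hv$ satisfies $\|u\|_2\ge c$. Moreover,
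\[
\big(P_n^{-1}(a)A_n(a,\beta)-(1+\mu)I\big)u=D_n^{-1/2}\Theta_n^{-1}(1)\big(\widehat A_n-(1+\mu)\Theta_n(1)\big)I_hv .
\]
As $\|\Theta_n^{-1}(1)\|_2\le Ch^{-2}$, this vector has Euclidean norm at most $C\sqrt n\,\tau^{N+1}\le Ch^{(N-4)/5}$.

When $\tau$ varies, $1+\mu$ describes a segment of length $3|\nu|h^{2/5}$. Lemma \ref{lem:kappa}(ii) gives $\kappa(P_n^{-1}(a)A_n(a,\beta))\ge ch^{(16-N)/5}$, and $N$ is arbitrary.
\end{proof}

As an example, take the test coefficient $a=e^{x+y}$ of \cite{RST} and the rigid rotation $\beta=(y-y_0,\,x_0-x)$ about a point of $\Omega$. Then $\sqrt a\,\Delta\sqrt a=a/2$, and $\Phi$ is $\pi$ times the mean of $a$ over a circle. Its derivative with respect to the radius is positive, because $\Delta a>0$. So Theorem \ref{th:scaled} applies, on both the hexagon and the square of \cite{RST}.

\section{Perspectives and future works}\label{sec:final}
For open flows without zeros, the factor in \eqref{eq:gmres} is of order $n^{1/4}$ rather than $n^{1/2}$, and no choice of eigenvectors improves this order. Theorems \ref{th:source} and \ref{th:scaled} show that smoothness and coercivity alone give no polynomial bound on this factor.

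These lower bounds limit the use of \eqref{eq:gmres}, but they do not imply slow convergence. In the setting of \cite{RST}, the proof of their Theorem 3.7 places the field of values of $P_n^{-1/2}A_nP_n^{-1/2}$ in a fixed rectangle of the open right half-plane. By \cite{EES}, this gives a mesh-independent rate for GMRES in the inner product of $P_n$.

Three questions remain open.
\begin{enumerate}
\item[a)] Theorem \ref{th:vortex} needs a perturbation of the mesh, because the leading term in \eqref{eq:coupling} vanishes for $\theta=0$. We have not determined the order of $\kappa(M_n)$ for a recirculating flow on an exactly equilateral mesh.
\item[b)] Flows with degenerate zeros or with zeros on the boundary, such as Poiseuille flow, are outside Definition \ref{def:open}. They may produce exponents between $1/2$ and $1$.
\item[c)] For $P_n(a)$ with variable $a$ and an open flow, we do not know whether $\kappa$ is polynomially bounded.
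\end{enumerate}

\end{document}
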